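\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\la{\langle}
\def\ra{\rangle}
\def\ox{\bar{x}}
\def\ou{\bar{u}}
\def\oxi{\bar{\xi}}
\def\ve{\varepsilon}
\def\dd{\delta}
\def\vt{\vartheta}
\def\co{\operatorname{co}}
\def\dist{\operatorname{dist}}
\def\spn{\operatorname{span}}
\def\cA{\mathcal{A}}
\def\cH{\mathcal{H}}
\def\cK{\mathcal{K}}
\def\cS{\mathcal{S}}
\def\cT{\mathcal{T}}
\def\h{\hfill$\Box$\medskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\begin{document}
\begin{center}
{\bf SECANT APPROXIMATIONS AND THE MAXIMUM PRINCIPLE\\ FOR SWEEPING PROCESSES WITHOUT RANK CONDITIONS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
{\small{\sc Abstract.} We prove a maximum principle with an explicit adjoint equation for local minimizers of Mayer problems governed by sweeping processes. The initial point is fixed, the sweeping set is uniformly prox-regular, and the controlled perturbation is Lipschitz in the state. Two classes of sets are covered. The first consists of Lipschitz moving sets given by finitely many $C^{1,1}$ inequalities with an error bound, for instance under the Mangasarian--Fromovitz condition alone. The second consists of all fixed semialgebraic prox-regular sets, with no constraint qualification. The conditions are normal when the endpoint is free. The adjoint equation holds in a weak form, with a convexified right-hand side if the data are nonsmooth or the contact multipliers are not unique. For the first class it takes the usual form with measures on an open dense set of times. That form can fail on the whole interval: we give a counterexample in the mobile robot model with 38 disks. The proof represents finite variations of the optimal trajectory by dissipative linear systems and applies Brouwer's theorem.}

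\section{Introduction and Overview}

Moreau's sweeping process \cite{moreau} describes a point kept inside a set $C(t)\subset\R^n$ by normal reactions. With a controlled force added, it is a standard model for elastoplastic bodies, crowds, and groups of mobile robots. We study the {\em sweeping optimal control problem} $(P)$ of minimizing $\varphi(x(T))$ subject to
\begin{equation}\label{SP}
\left\{\begin{array}{l}
-\dot x(t)\in N\big(x(t);C(t)\big)+g\big(t,x(t),u(t)\big),\quad u(t)\in U\quad\mbox{a.e. on }[0,T],\\[.5ex]
x(0)=x_0\in C(0),\qquad\Phi\big(x(T)\big)\in\Omega.
\end{array}\right.
\end{equation}

Necessary conditions for such problems have been obtained mainly in two ways. The method of {\em discrete approximations} is developed in \cite{cm,cmnp,cmn} among other papers. Our starting point is the work of Mordukhovich and Nguyen \cite{mn}, who treat a Lipschitz perturbation $g$ and a fixed polyhedron $C$ under the {\em positive linear independence constraint qualification} (PLICQ), also known as the Mangasarian--Fromovitz condition. These weak assumptions are motivated by a robot model. The resulting conditions may degenerate, however. If a trajectory ends on the boundary of $C$, they can be satisfied with a zero cost multiplier and a Dirac measure at $T$.

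{\em Penalization} methods \cite{ac,bbr,bk,cz,pfs,nz} give a maximum principle that is normal for free endpoint problems. For $C(t)=\{x\,|\,h_j(t,x)\le0,\ j=1,\ldots,s\}$, its adjoint arc has bounded variation and satisfies
\begin{equation}\label{classical}
dp\in\Big(\co\partial_x\la p,g\ra+\sum_j\eta_j\nabla_x^2h_j\,p\Big)dt+\sum_j\nabla_xh_j\,d\gamma_j,\qquad\eta_j\la\nabla_xh_j,p\ra=0\ \mbox{ a.e.}
\end{equation}
Here $\sum_j\eta_j\nabla_xh_j$ is the normal reaction, and the finite measure $\gamma_j$ is supported where $h_j$ is active. For sets with corners, the results of \cite{bbr,cz,pfs,nz} require {\em diagonal dominance} of the Gram matrix of the active gradients, and hence their linear independence. Hermosilla and Palladino \cite{hp} avoid this assumption, but obtain a different nondegeneracy condition in place of normality.

The motivating models violate these assumptions. The set of nonoverlapping disks satisfies PLICQ everywhere, but its active gradients can be dependent, and their rank is not locally constant. Yield sets such as the circular cone have no description by finitely many smooth inequalities satisfying PLICQ. We ask what the adjoint equation is for such sets, and we answer this for two classes of uniformly prox-regular sets:
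\begin{itemize}
\item[(A)] Lipschitz moving sets defined by finitely many $C^{1,1}$ inequalities with an error bound along the optimal trajectory, for which PLICQ suffices;
\item[(B)] fixed semialgebraic sets.
\end{itemize}
Theorem~\ref{main} gives a maximum principle in both cases. It needs neither convexity of the velocity sets nor bounded variation of the optimal control, and it is normal when there is no endpoint constraint. Its adjoint equation is tested against arcs $z$ along which the optimal trajectory can be displaced in both directions up to a second-order error. If $g$ is $C^1$ in $x$ and the curvature term is a single matrix $H(t)$, as it always is in case (B), the equation reads
\begin{equation}\label{linear}
\frac d{dt}\la p,z\ra=\big\la p,\ \dot z+\nabla_xg\,z+Hz\big\ra\quad\mbox{on }[0,T].
\end{equation}
In case (B) the test arcs span the tangent spaces to a stratification of $C$, and $Hz$ is the derivative of a normal field along the stratum. In case (A), Theorem~\ref{measure} recovers \eqref{classical} with locally finite measures on an open dense set of times, still without a rank assumption. A weak formulation is unavoidable. Theorem~\ref{robots} shows that the normal form of \eqref{classical} is false for the robot model, and for the circular cone the adjoint arc may have no one-sided limit.

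Both methods above differentiate approximate dynamics along {\em nearby} trajectories, where the geometry of the constraints may be quite different. Differentiating along the optimal trajectory is impossible in general, even for polyhedra \cite{bc}. We therefore use {\em secants}. The difference between a varied trajectory and the optimal one nearly solves a linear equation whose matrix is large but bounded from below. The admissible matrices form a convex set, so they can be chosen continuously in the variation, and Brouwer's theorem produces the multipliers. Combining continuous families of linear maps with a fixed point theorem is an idea from the generalized differential quotients of Sussmann \cite{su}; see also \cite{pr}. The new ingredient is the construction of secants for the normal cone mapping that retain its exact curvature.

The approach has some costs. We fix the initial point and the horizon, and our transversality condition uses the convexified subdifferential, whereas \cite{bbr,cz} allow more general endpoint conditions and use limiting subdifferentials. Also, when $g$ is nonsmooth or the curvature term is set-valued, the Euler--Lagrange inclusion may have to be convexified in the adjoint variable.

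Section~\ref{assump} lists the assumptions, and Section~\ref{tools} collects first-order facts. Section~\ref{second} computes the curvature terms. Section~\ref{secant} proves an approximate maximum principle for secant systems, and Section~\ref{optim} passes to the limit. Section~\ref{applic} treats the robot model.

\section{Local Minimizers and Assumptions}\label{assump}

We use the notion of local minimum from \cite{mn}, without relaxation.

\begin{definition}{\bf(local minimizers).}\label{ilm} A feasible pair $(\ox,\ou)$ is a {\sc $W^{1,2}\times L^2$-local minimizer} of $(P)$ if $\varphi(\ox(T))\le\varphi(x(T))$ for all feasible $(x,u)$ with $\|\dot x-\dot\ox\|_{L^2}+\|u-\ou\|_{L^2}$ sufficiently small.
\end{definition}

Such a pair is fixed from now on, and the following is assumed throughout.\\[1ex]
{\bf(H1)} The mapping $\Psi:=(\varphi,\Phi)\colon\R^n\to\R\times\R^l$ is Lipschitz near $\ox(T)$. The set $\Omega\subset\R^l$ is closed and convex.\\
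{\bf(H2)} The control set $U$ is a compact subset of a Euclidean space. The mapping $g$ is measurable in $t$, continuous in $u$, $L$-Lipschitz in $x$, and bounded in norm by $\beta$.\\
{\bf(H3)} The nonempty closed sets $C(t)$ are $L_C$-Lipschitz in $t$ for the Hausdorff distance. They are {\em $r$-prox-regular} for some $r\in(0,\infty)$: if $\xi$ is a unit proximal normal to $C(t)$ at $x$, then the open ball with center $x+r\xi$ and radius $r$ does not meet $C(t)$.\\[1ex]
Locally Lipschitz perturbations with linear growth reduce to (H2) by a cutoff. We also assume {\em one} of the next two conditions.\\[1ex]
{\bf(A)} $C(t)=\{x\,|\,h_j(t,x)\le0,\ j=1,\ldots,s\}$, where the $h_j$ are $C^1$ with locally Lipschitz gradients, and there are $\kappa,r_0>0$ such that
\begin{equation}\label{EB}
\dist\big(x;C(t)\big)\le\kappa\max\{0,h_1(t,x),\ldots,h_s(t,x)\}\quad\mbox{whenever }t\in[0,T],\ |x-\ox(t)|<r_0.
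\end{equation}
{\bf(B)} $C(t)\equiv C$ is semialgebraic.\\[1ex]
The error bound \eqref{EB} follows from PLICQ along $\ox$ by Robinson's stability theorem \cite{rob} and compactness. It holds for every fixed polyhedron by Hoffman's lemma.

Below, $K\ge1$ is a fixed, sufficiently large constant that depends only on the data and on $(\ox,\ou)$. An asterisk denotes transposition, $\preceq$ is the order on symmetric matrices, and $\Pi_E$ is the projection onto $E$. The multifunctions of $t$ that occur are measurable by the standard rules \cite[Chapter~14]{rw}, and all selections are taken measurable.

\section{Preliminaries from Variational Analysis}\label{tools}

Under (H3) the proximal and limiting normal cones agree, and we denote them by $N$. For a unit vector $\xi$ we have $|y-x-r\xi|\le r-\la\xi,y-x\ra+|y-x|^2/(2r)$. Hence the exterior ball property gives
\begin{equation}\label{prox}
\la\xi,y-x\ra\le|\xi|\Big(\dist\big(y;C(t)\big)+\frac{|y-x|^2}{2r}\Big)\quad\mbox{for }\xi\in N\big(x;C(t)\big),\ y\in\R^n.
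\end{equation}
In particular, for fixed $t$, a normal at $x$ is orthogonal to the velocity of every curve in $C(t)$ passing through $x$.

Call $f(t,x)$ a {\em perturbation} if it is measurable in $t$, $L$-Lipschitz in $x$, and bounded by $\beta$. By Edmond and Thibault \cite{et}, the problem $-\dot x\in N(x;C(t))+f(t,x)$, $x(0)=x_0$, has a unique absolutely continuous solution, and its {\em reaction} $\xi:=-\dot x-f(t,x)$ satisfies $|\xi|\le\beta+L_C$ a.e. We write $\oxi$ for the reaction of $\ox$ and put
$$M:=\beta+L_C+1,\qquad a:=2M/r.$$
By \eqref{prox}, normals $\xi,\xi'$ of norm at most $M$ at points $x,x'\in C(t)$ satisfy
\begin{equation}\label{mono}
\la\xi-\xi',x-x'\ra\ge-\tfrac a2|x-x'|^2.
\end{equation}
In case (A), let $|x-\ox(t)|<r_0$ and let $\xi$ be a normal at $x$ with $|\xi|\le M$. Inserting \eqref{EB} into \eqref{prox} and using Fermat's rule at $y=x$ gives
\begin{equation}\label{mult}
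\xi=\sum_j\eta_j\nabla_xh_j(t,x),\qquad\eta_j\ge0,\qquad\eta_jh_j(t,x)=0,\qquad\sum_j\eta_j\le\kappa M.
\end{equation}

For a locally Lipschitz mapping $F$, let $\overline\nabla F(x)$ be Clarke's generalized Jacobian \cite{cl}. It is compact and convex, and $\overline\nabla F(x)^*q=\co\partial\la q,F\ra(x)$, where $\partial$ is the limiting subdifferential. The mean value theorem and upper semicontinuity give
\begin{equation}\label{jac}
\dist\big(F(x+\dd)-F(x);\overline\nabla F(x)\dd\big)=o(|\dd|).
\end{equation}
We set $\cA(t):=\overline\nabla_xg(t,\ox(t),\ou(t))$.

\begin{lemma}{\bf(stability of trajectories and reactions).}\label{stab} Let $f_k,f$ be perturbations with solutions $x_k,x$ and reactions $\xi_k,\xi$.\\
{\bf(i)} If $f_k(\cdot,x(\cdot))\to f(\cdot,x(\cdot))$ weakly in $L^2$, then $x_k\to x$ uniformly.\\
{\bf(ii)} If this convergence is strong, and if $\|x-\ox\|_\infty<r_0$ in case {\rm(A)}, then $\xi_k\to\xi$ and $\dot x_k\to\dot x$ in $L^2$.
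\end{lemma}
{\bf Proof.} By \eqref{mono},
$$\tfrac12\tfrac d{dt}|x_k-x|^2\le(L+a)|x_k-x|^2-\la f_k(t,x)-f(t,x),x_k-x\ra.$$
The functions $\mathbf 1_{[0,t]}(x_k-x)$ form a precompact set in $L^2$. So the integral of the last term over $[0,t]$ tends to zero uniformly in $t$, and Gronwall's lemma proves (i).

In (ii) we thus have $\dot x_k\to\dot x$ and $\xi_k\to\xi$ weakly. We claim that $\int\la\xi_k,\dot x_k\ra\to\int\la\xi,\dot x\ra$. In case (B) all these integrands vanish. In case (A), take multipliers $\eta^k$ from \eqref{mult}. The derivative of $h_j(t,x_k(t))$ vanishes a.e.\ on its zero set, so $\la\xi_k,\dot x_k\ra=-\sum_j\eta^k_j\partial_th_j(t,x_k)$. Every weak cluster point of $\eta^k$ satisfies \eqref{mult} for $(x,\xi)$, and hence the same identity. This proves the claim. Since $|\xi_k|^2=-\la\xi_k,\dot x_k\ra-\la\xi_k,f_k(t,x_k)\ra$, we get $\|\xi_k\|_{L^2}\to\|\xi\|_{L^2}$, and (ii) follows.\h

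\section{Second-Order Constructions and Curvature Calculations}\label{second}

Define the {\em critical cone} and the {\em second-order weight} along the optimal trajectory by
\begin{align*}
\cK(t)&:=\big\{w\ \big|\ \la\oxi(t),w\ra=0,\ \la\xi,w\ra\le0\mbox{ for all }\xi\in N(\ox(t);C(t))\big\},\\
\omega_t(z)&:=|z|^2+\sup_{\tau\ne0}\tau^{-2}\dist\big(\ox(t)+\tau z;C(t)\big)\in[0,\infty].
\end{align*}
We drop $t$ when it is fixed. For a point $(x,\xi)$ of the graph $\Gamma$ of $N(\cdot;C)$ we write
$$\dd:=x-\ox,\qquad\Delta:=\xi-\oxi.$$

\begin{lemma}{\bf(estimates for prox-regular sets).}\label{rough}\\
{\bf(i)} If $\omega(z)<\infty$, then $z\perp N(\ox;C)$. If also $|\xi|\le M$, then $\nu:=\Delta+a\dd$ satisfies $\la\nu,z\ra^2\le K\omega(z)\la\nu,\dd\ra$.\\
{\bf(ii)} We have $\dist(\dd;\cK)=o(|\dd|)$ as $(x,\xi)\to(\ox,\oxi)$ in $\Gamma$.
\end{lemma}
{\bf Proof.} Orthogonality follows from \eqref{prox} at $\ox$ with $y=\ox+\tau z$ and $\tau\to0$. The same choice of $y$ at $(x,\xi)$ gives
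$$\tau\la\Delta,z\ra\le\la\xi,\dd\ra+M\omega(z)\tau^2+\tfrac Mr\big(\tau^2|z|^2+|\dd|^2\big).$$
Now use $\la\oxi,\dd\ra\le\frac a4|\dd|^2$ and $a\tau\la\dd,z\ra\le\frac a4|\dd|^2+a\tau^2|z|^2$. We obtain $\tau\la\nu,z\ra\le\la\nu,\dd\ra+M(1+3/r)\omega(z)\tau^2$ for all real $\tau$, which proves (i). If $\dd/|\dd|\to w$, then \eqref{prox} at $\ox$ shows that $w$ is polar to $N(\ox;C)$, and \eqref{prox} at $x$ gives $\la\oxi,w\ra\ge0$. Thus $w\in\cK$, proving (ii).\h

In each of our two cases we now define a subspace $E(t)$ on which $\omega_t$ is finite, a compact convex set $\cH(t)$ of symmetric {\em curvature matrices}, and a bounded matrix function $P(t)\succeq0$ with $\ker P(t)=\spn\cK(t)$. Lemma~\ref{rough}(i) then gives $E(t)\subset\ker P(t)$.

\medskip\noindent{\bf Case (A).} Put $\bar h_j(t):=h_j(t,\ox(t))$, $n_j(t):=\nabla_xh_j(t,\ox(t))$, and
$$I(t):=\{j\,|\,\bar h_j(t)=0\},\qquad I_0(t):=\{j\in I(t)\,|\,n_j(t)\perp\cK(t)\}.$$
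Let $\Lambda(t)$ be the compact convex set of all $\eta$ satisfying \eqref{mult} at $(\ox(t),\oxi(t))$. Define
\begin{gather*}
E(t):=\{n_j(t)\,|\,j\in I(t)\}^\perp,\qquad P(t):=\sum_{j\in I_0(t)}n_jn_j^*,\\
\cH(t):=\Big\{\sum_j\eta_jQ_j\ \Big|\ \eta\in\Lambda(t),\ Q_j\in\overline\nabla_x(\nabla_xh_j)(t,\ox(t))\Big\}.
\end{gather*}
The sets $\cH(t)$ are uniformly bounded. For any $\eta\in\Lambda(t)$, the cone $\cK(t)$ is given by $\la n_j,w\ra\le0$ for $j\in I(t)$, with equality when $\eta_j>0$. So $I_0(t)$ contains every index that has a positive multiplier. Moreover $\ker P=\spn\cK$, since the span of a polyhedral cone is cut out by its implicit equalities.

\begin{lemma}{\bf(the weight for inequality constraints).}\label{weight} In case {\rm(A)}, $\omega_t(z)$ is bounded above and below by positive constant multiples of
$$|z|^2+\sum_j\la n_j(t),z\ra^2/|\bar h_j(t)|,$$
uniformly in $t$. Here $0/0:=0$, and a positive number divided by zero is $\infty$.
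\end{lemma}
{\bf Proof.} For $|\tau z|<r_0$ we have $h_j(\ox+\tau z)=\bar h_j+\tau\la n_j,z\ra+O(\tau^2|z|^2)$. The upper bound follows from \eqref{EB} and $\bar h_j+\tau\la n_j,z\ra\le\tau^2\la n_j,z\ra^2/(4|\bar h_j|)$; for $|\tau z|\ge r_0$ the distance is at most $\tau^2|z|^2/r_0$. Conversely, the local Lipschitz continuity of $h_j$ gives $\tau\la n_j,z\ra\le|\bar h_j|+O(\tau^2\omega(z))$ for $|\tau z|<r_0$. This inequality is trivial for $|\tau z|\ge r_0$. Optimizing over $\tau$ gives the lower bound.\h

\noindent{\bf Case (B).} In the next definition and theorem, $(\ox,\oxi)$ is an arbitrary point of $\Gamma$.

\begin{definition}{\bf(adapted manifolds).}\label{adapted} A $C^2$ submanifold $\Sigma$ of $\R^n$ contained in $C$ is {\sc adapted} if the following holds at every $(\ox,\oxi)\in\Gamma$ with $\ox\in\Sigma$.\\
{\bf(a)} There is a $C^1$ field $\tilde\xi(x)\in N(x;C)$, defined for $x\in\Sigma$ near $\ox$, with $\tilde\xi(\ox)=\oxi$.\\
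{\bf(b)} If $(z,\zeta)$ is the velocity at $(\ox,\oxi)$ of a $C^1$ curve passing through this point in $\Gamma\cap(\Sigma\times\R^n)$, then
\begin{equation}\label{recip}
\la\Delta,z\ra=\la\zeta,\dd\ra+o(|\dd|)\quad\mbox{as }(x,\xi)\to(\ox,\oxi)\mbox{ in }\Gamma.
\end{equation}
\end{definition}

The error in \eqref{recip} is small compared with $\dd$, even when $\Delta$ is much larger than $\dd$. This estimate is a second-order relative of the projection formula in \cite{bdls} and of the Verdier-type estimates in \cite{ddj}.

Besides cell decomposition and Sard's theorem for semialgebraic sets, we use two known results.

$\bullet$ {\em Thom stratifications} \cite{loi}. Let $f$ be a continuous semialgebraic function on a closed semialgebraic set. The set has a finite partition into connected semialgebraic $C^1$ manifolds, on each of which $f$ is $C^1$ of constant rank, with the following property. If points $P_m$ of a stratum $Y$ tend to a point $\bar P$ of a stratum $Y'$, then every limit of the spaces $\ker d(f|_Y)(P_m)$ contains $\ker d(f|_{Y'})(\bar P)$.

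$\bullet$ {\em Lipschitz stratifications} \cite{par}. A compact semialgebraic set $X$ has a finite stratification by analytic manifolds, compatible with any given finite family of semialgebraic subsets, with the following property. Every vector tangent to a stratum at a point is the value there of a Lipschitz vector field on $X$ tangent to all strata. This is Mostowski's extension property, applied to the field that vanishes on the lower-dimensional strata and has the given value at the given point.

\begin{theorem}{\bf(adapted stratifications).}\label{strat} In case {\rm(B)}, the intersection of $C$ with any closed ball has a Lipschitz stratification whose strata are adapted.
\end{theorem}
{\bf Proof.} {\bf Step~1:} {\em Reduction to a flat cell.} Submanifolds of adapted manifolds are adapted, so it suffices to partition $C$ into finitely many adapted semialgebraic manifolds. By cell decomposition and induction on dimension, it suffices to show that a $C^3$ cell $\Sigma\subset C$ of dimension $d$ becomes adapted after removing a relatively closed semialgebraic subset of smaller dimension.

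After a permutation of coordinates, $\Sigma$ is the graph of a mapping $\psi$ over an open set $O\subset\R^d$. Make the change of variables $x=F(x')$ with $F(y,w):=(y,w+\psi(y))$. Normals transform by $\xi'=\nabla F(x')^*\xi$. With $Q:=\nabla^2\la\oxi,F\ra(\ox')$ we get
$$\Delta'=\nabla F(\ox')^*\Delta+Q\dd'+o(|\dd'|),\qquad\zeta'=\nabla F(\ox')^*\zeta+Qz'.$$
Since $Q$ is symmetric, \eqref{recip} is invariant under this change, and so is (a). Inequality \eqref{prox} between points of $C$ persists locally with another constant. We may thus assume that $\Sigma=O\times\{0\}$. Write $x=(y,w)$ and $\xi=(\xi^y,\xi^w)$, and note that $\xi^y=0$ when $w=0$.\\[1ex]
{\bf Step~2:} {\em Removal of an exceptional set.} Let $X$ be the closure of
$$\big\{(y,e,\xi,\varrho)\ \big|\ y\in O,\ |e|=1,\ \varrho>0,\ \xi\in N\big((y,\varrho e);C\big)\big\},$$
and take a Thom stratification of $X$ for the function $\varrho\ge0$. By constancy of rank, each stratum lies in $\{\varrho=0\}$ or in $\{\varrho>0\}$. Also decompose $\Gamma\cap(\Sigma\times\R^n)$ into $C^1$ cells. Remove from $O$ the closure of the set of critical values of the coordinate mapping $y$ on these cells and on the strata in $\{\varrho=0\}$. The removed set has dimension less than $d$. Over the remaining open set, local sections of the cells give (a).

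If $y$ remains and $(y,e,\xi,0)\in X$, then
\begin{equation}\label{polar}
\la\hat\xi^w,e\ra\le0\quad\mbox{for all }\hat\xi\in N\big((y,0);C\big).
\end{equation}
Indeed, take $(y_m,\varrho_me_m)\in C$ with $(y_m,e_m,\varrho_m)\to(y,e,0)$ and a field $\tilde\xi$ through $\hat\xi$ as in (a). Then \eqref{prox} gives $\la\tilde\xi^w(y_m,0),\varrho_me_m\ra\le O(\varrho_m^2)$, and \eqref{polar} follows.\\[1ex]
{\bf Step~3:} {\em Verification of} (b). Write the given curve as $\big((y(\tau),0),(0,\xi^w(\tau))\big)$, and identify $z=\dot y(0)$ and $\zeta=\dot\xi^w(0)$. For $((y_m,w_m),\xi_m)\to(\ox,\oxi)$ in $\Gamma$ we show that
\begin{equation}\label{goal}
\la\xi_m^y,z\ra=\la\zeta,w_m\ra+o(|w_m|).
\end{equation}
Both products vanish if $w_m=0$. Otherwise write $w_m=\varrho_me_m$ with $|e_m|=1$. Arguing by subsequences, we may assume that the points $P_m:=(y_m,e_m,\xi_m,\varrho_m)$ lie in one stratum $Y$ and tend to $\bar P=(\bar y,\bar e,\oxi,0)\in Y'$, and that the spaces $T_m:=\ker d(\varrho|_Y)(P_m)$ converge. Their limit contains the tangent space of $Y'$ at $\bar P$.

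Since $y$ is a submersion on $Y'$ at $\bar P$, we can lift $y(\tau)$ to a curve in $Y'$ through $\bar P$. Let $e(\tau)$ be its $e$-component and $v=(z,\dot e,\cdot,0)$ its velocity. The limit of $T_m$ projects onto the $y$-space. Hence there are $v_m=(z,\dot e_m,\cdot,0)\in T_m$, with first component exactly $z$, such that $v_m\to v$. Along a curve in $Y$ with velocity $v_m$, the point $(y,\varrho e)$ stays in $C$ and has velocity $(z,\varrho_m\dot e_m)$. This velocity is orthogonal to $\xi_m$, so
$$\la\xi_m^y,z\ra/\varrho_m=-\la\xi^w_m,\dot e_m\ra\longrightarrow-\la\oxi^w,\dot e\ra.$$
Next, \eqref{prox} at $(y_m,w_m)$ with the comparison point $(y_m,0)$ gives $\la\oxi^w,\bar e\ra\ge0$. Together with \eqref{polar}, this shows that $\tau\mapsto\la\xi^w(\tau),e(\tau)\ra$ has a maximum at $\tau=0$. Therefore $-\la\oxi^w,\dot e\ra=\la\zeta,\bar e\ra$, which proves \eqref{goal}.\h

Fix such a stratification for a ball containing the optimal trajectory in its interior. Let $E(t)$ be the tangent space at $\ox(t)$ to its stratum $\Sigma$, and let $P(t)$ be the projection onto $\cK(t)^\perp$. Let
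$$B(t):=\nabla\tilde\xi(\ox(t))\colon E(t)\to\R^n$$
be the derivative of a field through $\oxi(t)$ as in Definition~\ref{adapted}(a). Any measurable choice will do. One is obtained from the least-norm right inverses of the differentials of the submersions in Step~2. We set $\cH(t):=\{H(t)\}$, where $H(t)$ is the following extension of $B(t)$.

\begin{lemma}{\bf(curvature of semialgebraic sets).}\label{curv} There is a symmetric matrix $H\succeq-aI$, measurable in $t$, such that $Hz=Bz$ and $\la Hz,z\ra\le K\omega(z)$ for $z\in E$. Moreover, $\nu:=\Delta-H\dd$ satisfies
\begin{equation}\label{curv1}
|\Pi_E\nu|=o(|\dd|),\qquad\la\nu,\dd\ra\ge-o(|\dd|^2)\quad\mbox{as }(x,\xi)\to(\ox,\oxi)\mbox{ in }\Gamma.
\end{equation}
\end{lemma}
{\bf Proof.} Put $B_az:=Bz+az$ for $z\in E$, and $G:=\Pi_EB_a$. Applying \eqref{recip} and \eqref{mono} along the graph of $\tilde\xi$ shows that $G$ is symmetric and positive definite on $E$. Define
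$$H:=B_aG^{-1}B_a^*-aI.$$
Then $H\succeq-aI$, and $Hz=Bz$ on $E$ because $B_a^*z=Gz$ there. Lemma~\ref{rough}(i), applied along the graph of $\tilde\xi$ in the direction $z$, gives $\la Gz,z\ra\le K\omega(z)$. The first estimate in \eqref{curv1} is \eqref{recip} with $\zeta=Bz$.

For the second one put $v:=G^{-1}B_a^*\dd\in E$, so that $B_av=H\dd+a\dd$. Choose $x'\in\Sigma$ with $x'=\ox+v+O(|\dd|^2)$. Then $\tilde\xi(x')=\oxi+Bv+o(|\dd|)$, and \eqref{mono} gives
$$0\le\big\la\xi-\tilde\xi(x')+a(x-x'),x-x'\big\ra=\big\la\nu+o(|\dd|),\ \dd-v+O(|\dd|^2)\big\ra.$$
Since $\nu\to0$ and $\la\nu,v\ra=o(|\dd|^2)$, the right-hand side equals $\la\nu,\dd\ra+o(|\dd|^2)$.\h

We can now define the test arcs in both cases.

\begin{definition}{\bf(test arcs).} An arc $z\in W^{1,1}([0,T];\R^n)$ is a {\sc test arc} if $z(t)\in E(t)$ a.e.\ and $\int_0^T\omega_t(z(t))dt<\infty$. We put $Z(t):=\spn\{z(t)\,|\,z\mbox{ is a test arc}\}$.
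\end{definition}

In case (A), Lemma~\ref{weight} shows that the test arcs are exactly the $z\in W^{1,1}$ with $\int_0^T\la n_j,z\ra^2/|\bar h_j|\,dt<\infty$ for all $j$. In case (B), let $V$ be a Lipschitz field tangent to the strata. By Nagumo's theorem its flow stays in $C$ in both time directions, so $\dist(x+\tau V(x);C)=O(\tau^2)$ uniformly. Thus $V(\ox(\cdot))$ is a test arc, and $Z(t)\supset E(t)$ for {\em every} $t$, however often the trajectory changes strata.

\section{Necessary Conditions for Secant Approximations}\label{secant}

Take measurable controls $u_1,\ldots,u_m$ with values in $U$, a number $\ve\in(0,1)$, and weights $c$ in the simplex $\Xi:=\{c\in\R^m_+\,|\,\sum_ic_i\le1\}$. Let $x$ and $\xi$ be the solution and reaction for the perturbation
\begin{equation}\label{var}
g(t,x,\ou)+\ve\sum_ic_i\big[g(t,x,u_i)-g(t,x,\ou)\big].
\end{equation}
We call $(\dd,\Delta):=(x-\ox,\xi-\oxi)$ an {\em $\ve$-variation}. By \eqref{mono}, Gronwall's lemma, and Lemma~\ref{stab}(ii), there is a constant $K_1$ such that
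\begin{equation}\label{small}
\|\dd\|_\infty\le K_1\ve,\qquad\|\Delta\|_{L^2}\to0\ \mbox{ as }\ve\downarrow0,
\end{equation}
uniformly over all $m$, $u_i$, and $c$. We measure how well a matrix function $S$ represents $\Delta$ as $S\dd$ by the {\em defect}
$$D(S;\dd,\Delta):=\int_0^T\max_{|w|\le1}\big\{\la Sw-\Delta,\dd-w\ra-K|\dd-w|^2\big\}dt,$$
a variant of Fitzpatrick's gap function for monotone operators. The integrand is nonnegative when $|\dd|\le1$. The defect is convex in $S$. For fixed bounded $S$ it is continuous in $(\dd,\Delta)\in L^\infty\times L^2$.

\begin{definition}{\bf(secant classes).} A convex set $\cS$ of bounded measurable symmetric matrix functions $S\succeq-KI$ is a {\sc secant class} if the following holds for each $\vt>0$ and all sufficiently small $\ve$: every $\ve$-variation admits $S\in\cS$ with $\|S\|_\infty\le\ve^{-4}$ and $D(S;\dd,\Delta)<\vt^2\ve^2$.
\end{definition}

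The failure of the maximization condition is measured by
$$W(t,q):=\max_{u\in U}\big\la q,\ g(t,\ox(t),\ou(t))-g(t,\ox(t),u)\big\ra\ge0.$$

\begin{theorem}{\bf(approximate maximum principle).}\label{amp} Let $\cS$ be a secant class and $\theta>0$. Then there are $S\in\cS$, a selection $A(t)\in\cA(t)$, a matrix $J\in\overline\nabla\Psi(\ox(T))$, a point $b\in\Omega$ with $|b-\Phi(\ox(T))|\le\theta$, and a unit vector $\pi\in\R_+\times N(b;\Omega)$ such that the solution of
\begin{equation}\label{adj}
\dot p=(A^*+S)p,\qquad p(T)=-J^*\pi
\end{equation}
satisfies $\int_0^TW(t,p(t))dt\le\theta$.
\end{theorem}
{\bf Proof.} Fix a small $\vt>0$ and then a sufficiently small $\ve>0$. The constants in $O(\cdot)$ below do not depend on $\vt$, $\ve$, or the controls $u_i$.\\[1ex]
{\bf Step~1:} {\em Choice of the controls.} Since $S\succeq-KI$, the solutions of \eqref{adj} are uniformly bounded. Those with $\|S\|_\infty\le\ve^{-4}$ are also equi-Lipschitz, so they form a precompact set for the uniform norm. Take a finite $\vt$-net of this set, and for each of its elements a measurable control attaining the maximum in $W$. This gives controls $u_1,\ldots,u_m$ such that, with $v_i:=g(t,\ox,u_i)-g(t,\ox,\ou)$, each such solution satisfies
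\begin{equation}\label{net}
\int_0^TW(t,p)dt\le\max_i\int_0^T-\la p,v_i\ra dt+O(\vt).
\end{equation}
{\bf Step~2:} {\em Continuous choice of secants.} Let $x_c$ and $(\dd_c,\Delta_c)$ correspond to $c\in\Xi$. Use the definition of a secant class, \eqref{jac}, and dominated convergence. For each $c$ they give $S\in\cS$ with $\|S\|_\infty\le\ve^{-4}$, a selection $A$ of $\cA$, and $J\in\overline\nabla\Psi(\ox(T))$ such that
\begin{equation}\label{three}
\begin{gathered}
D(S;\dd_c,\Delta_c)<\vt^2\ve^2,\qquad\|g(\cdot,x_c,\ou)-g(\cdot,\ox,\ou)-A\dd_c\|_{L^2}<\vt\ve,\\
|\Psi(x_c(T))-\Psi(\ox(T))-J\dd_c(T)|<\vt\ve.
\end{gathered}
\end{equation}
These conditions are convex in $(S,A,J)$, and they are open in $c$ by Lemma~\ref{stab}(ii). A finite partition of unity on $\Xi$ therefore gives a mapping $c\mapsto(S_c,A_c,J_c)$, continuous in the uniform norm, with all the listed properties.

Let $y_i^c$ solve $\dot y=-(A_c+S_c)y-v_i$ with $y(0)=0$, and put $w:=\ve\sum_ic_iy_i^c$. Then $|w|=O(\ve)\le1$. By \eqref{var} and \eqref{three}, the difference $e:=\dd_c-w$ satisfies
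$$\dot e=S_cw-\Delta_c-A_ce+e_0,\qquad\|e_0\|_{L^2}\le\vt\ve+O(\ve^2)\le2\vt\ve.$$
Multiply by $e$, bound $\la S_cw-\Delta_c,e\ra$ through the integrand of the defect, and apply Gronwall's lemma. We get
\begin{equation}\label{lin}
\Big|\dd_c(T)-\ve\sum_ic_iy_i^c(T)\Big|=O(\vt\ve).
\end{equation}
{\bf Step~3:} {\em Return to ordinary controls.} Divide $[0,T]$ into $k$ equal intervals. On each of them use $u_1,\ldots,u_m$ in turn for the fractions $\ve c_1,\ldots,\ve c_m$ of its length, and use $\ou$ on the rest. Let $\hat x_c$ be the resulting trajectory. By Lemma~\ref{stab}(i) it depends continuously on $c$. If $k\to\infty$ and $c^k\to c$, the corresponding perturbations converge weakly to \eqref{var}. Hence Lemma~\ref{stab}(i) and compactness of $\Xi$ allow us to fix $k$ with $\|\hat x_c-x_c\|_\infty\le\vt\ve$ for all $c$.

These controls differ from $\ou$ on sets of measure at most $\ve T$. By Lemma~\ref{stab}(ii), the resulting pairs lie in the neighborhood from Definition~\ref{ilm} once $\ve$ is small, independently of $k$, $c$, and the $u_i$.\\[1ex]
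{\bf Step~4:} {\em The fixed point.} Define
$$F(c):=\ve^{-1}\big[\Psi(\hat x_c(T))-\Psi(\ox(T))\big]+(\vt,0),\qquad\Theta:=(-\infty,0]\times\ve^{-1}\big[\Omega-\Phi(\ox(T))\big].$$
Then $F(c)=O(1)$, and \eqref{three}, \eqref{lin} give $F(c)=\sum_ic_iJ_cy_i^c(T)+O(\vt)$. Local optimality means that $F(c)\notin\Theta$. So the unit vector $\pi_c$ in the direction of $F(c)-\Pi_\Theta F(c)$ is well defined and continuous in $c$. Since $\Theta$ is convex and contains the origin, we have $\la\pi_c,F(c)\ra\ge0$ and $|\Pi_\Theta F(c)|\le|F(c)|$. Thus $\pi_c\in\R_+\times N(b;\Omega)$ for a point $b\in\Omega$ within $O(\ve)$ of $\Phi(\ox(T))$.

Put $G_i(c):=\la\pi_c,J_cy_i^c(T)\ra$. Brouwer's theorem gives a fixed point $c$ of the mapping $c\mapsto\Pi_\Xi(c-G(c))$. It satisfies $\la G(c),c'-c\ra\ge0$ for all $c'\in\Xi$. Taking the vertices for $c'$ yields
$$G_i(c)\ge\la G(c),c\ra=\la\pi_c,F(c)\ra+O(\vt)\ge-O(\vt)\quad\mbox{for all }i.$$
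Let $p$ solve \eqref{adj} with $(S_c,A_c,J_c,\pi_c)$. Then $\frac d{dt}\la p,y_i^c\ra=-\la p,v_i\ra$, so $G_i(c)=\int_0^T\la p,v_i\ra dt$. By \eqref{net} we have $\int_0^TW(t,p)dt=O(\vt)$, which completes the proof.\h

It remains to find secant classes that retain the curvature. Put $b_0(t):=a+\max\{|H|\,|\,H\in\cH(t)\}$; in case (B) this function need not be integrable. For $\theta\in(0,1)$, let $\cS_\theta$ consist of the bounded measurable $S=H+R$, with $H$ and $R$ symmetric, for which some measurable $\alpha\colon[0,T]\to[0,1]$ with $\int_0^T\alpha\,dt\le\theta$ satisfies a.e.
\begin{equation}\label{class}
\begin{gathered}
H\succeq-KI,\qquad|H|\le b_0,\qquad\dist(H;\cH)\le\alpha b_0,\qquad R\succeq\theta^{-1}P,\\
\la Hz,z\ra\le K\omega_t(z),\qquad\la Rz,z\ra\le K\alpha\,\omega_t(z)\quad\mbox{for }z\in E(t).
\end{gathered}
\end{equation}
In case (A) we require in addition, with bounded measurable $\sigma_j$, that
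\begin{equation}\label{classA}
H\in\cH(t),\qquad R=\sum_j\sigma_jn_jn_j^*,\qquad\sigma_j\ge0,\qquad\sum_j\sigma_j|\bar h_j|\le\kappa M\alpha.
\end{equation}

\begin{theorem}{\bf(secants of the normal cone mapping).}\label{sec} In both cases {\rm(A)} and {\rm(B)}, each $\cS_\theta$ is a secant class.
\end{theorem}
{\bf Proof.} The conditions are jointly convex in $(H,R,\alpha,\sigma)$, so $\cS_\theta$ is convex. We use a regularized form of the symmetric rank-one formula from quasi-Newton methods. If $d>0$ and $\la\nu,\dd\ra\ge-d$, then
\begin{equation}\label{sr1}
R_\nu:=\frac{\nu\nu^*}{\la\nu,\dd\ra+2d}\quad\mbox{satisfies}\quad0\preceq R_\nu\preceq\frac{\nu\nu^*}d,\qquad\la R_\nu w-\nu,\dd-w\ra\le d\ \mbox{ for all }w.
\end{equation}
Indeed, with $\tau:=\la\nu,\dd-w\ra$, the last product equals $-\tau(\tau+2d)/(\la\nu,\dd\ra+2d)\le d^2/d$.

Consider any sequence of $\ve$-variations with $\ve\downarrow0$. It suffices to construct suitable matrices along a subsequence, so by \eqref{small} we may assume that $\Delta\to0$ a.e. Lemma~\ref{rough}(ii) and dominated convergence give $\int_0^T\la P\dd,\dd\ra dt=o(\ve^2)$. Since $\la Pw,\dd-w\ra\le\frac14\la P\dd,\dd\ra$, adding $\theta^{-1}P$ to a matrix function increases its defect by at most $o(\ve^2)$.\\[1ex]
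{\bf Case (A).} Take multipliers $\eta(t)$ for $(x,\xi)$ from \eqref{mult}, and let $\bar\eta(t)$ be the projection of $\eta(t)$ onto $\Lambda(t)$. For a.e.\ $t$, all cluster points of $\eta(t)$ lie in $\Lambda(t)$. Hence $\chi:=|\eta-\bar\eta|\to0$ a.e.\ and boundedly. Put $\nu_j:=(\eta_j-\bar\eta_j)n_j$. By \eqref{jac} for $\nabla_xh_j$,
$$\Delta=\sum_j\nu_j+\sum_j\eta_j\big(\nabla_xh_j(t,x)-n_j\big)=\sum_j\nu_j+H\dd+e,$$
where $H=\sum_j\bar\eta_jQ_j\in\cH(t)$ and $\|e\|_{L^2}=o(\ve)$. Complementarity at both $x$ and $\ox$ gives, with a constant $K_2$,
$$\la\nu_j,\dd\ra\ge(\eta_j-\bar\eta_j)\big(h_j(t,x)-\bar h_j\big)-K_2\chi\ve^2\ge\eta_j|\bar h_j|-d,\qquad d:=(K_2\chi+\ve)\ve^2.$$
Thus \eqref{sr1} applies, and $R_{\nu_j}=\sigma'_jn_jn_j^*$ with $\sigma_j':=(\eta_j-\bar\eta_j)^2/(\la\nu_j,\dd\ra+2d)=O(\ve^{-3})$. If $\bar h_j<0$, then $\bar\eta_j=0$, and so $\sigma_j'|\bar h_j|\le\eta_j\le\chi$. Set
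$$R:=\sum_jR_{\nu_j}+\theta^{-1}P,\qquad\alpha:=(\kappa M)^{-1}\sum_j\sigma_j'|\bar h_j|.$$
Then $\alpha\le1$ and $\int_0^T\alpha\,dt\to0$. Since $P$ involves only active indices, \eqref{classA} holds, and \eqref{class} follows from Lemma~\ref{weight}. Finally, $K\ge|H|+1$ and \eqref{sr1} give
$$D(H+R;\dd,\Delta)\le\int_0^T\big(sd+\tfrac14|e|^2\big)dt+o(\ve^2)=o(\ve^2).$$
{\bf Case (B).} Fix a small $\theta'>0$ and put $d:=\theta'K_1^2\ve^2\ge\theta'|\dd|^2$. Call $t$ good if $b_0(t)\le1/\ve$ and if $\nu=\Delta-H(t)\dd$ satisfies
$$|\Pi_E\nu|\le\theta'|\dd|,\qquad\la\nu,\dd\ra\ge-\theta'|\dd|^2.$$
By Lemma~\ref{curv}, the measure of the remaining times tends to zero. At good times take $H:=H(t)$ and $\alpha:=\theta'$. At the other times take $H:=-aI$ and $\alpha:=1$. In both situations put $\nu:=\Delta-H\dd$ and $R:=R_\nu+\theta^{-1}P$; at the other times $\la\nu,\dd\ra\ge0$ by \eqref{mono}.

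For $z\in E(t)$ we have $\la Rz,z\ra\le\theta'^2|\dd|^2|z|^2/d\le\theta'|z|^2$ at good times, and $\la Rz,z\ra\le K\omega_t(z)$ at the others by Lemma~\ref{rough}(i). Hence $S:=H+R\in\cS_\theta$ for small $\theta'$ and $\ve$. The vectors $\nu$ are uniformly bounded, so $\|S\|_\infty\le\ve^{-4}$ for small $\ve$. By \eqref{sr1}, $D(S;\dd,\Delta)\le T\theta'K_1^2\ve^2+o(\ve^2)$. Since $\theta'$ is arbitrarily small, the proof is complete.\h

\section{Optimality Conditions for Sweeping Processes}\label{optim}

We now pass to the limit as $\theta\downarrow0$ and obtain the main result.

\begin{theorem}{\bf(maximum principle without rank conditions).}\label{main} Let $(\ox,\ou)$ be a $W^{1,2}\times L^2$-local minimizer of $(P)$. Assume {\rm(H1)--(H3)} and either {\rm(A)} or {\rm(B)}. Then there are $\lambda\ge0$, $\mu\in N(\Phi(\ox(T));\Omega)$, $p_T\in\R^n$, an adjoint arc $p\in L^\infty([0,T];\R^n)$, a measurable $\ell\colon[0,T]\to\R^n$, and a function $\rho\ge0$ of bounded variation with the following properties.\\[1ex]
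$\bullet$ {\sc Nontriviality and transversality:}
$$\lambda^2+|\mu|^2=1,\qquad-p_T\in\co\partial\big(\lambda\varphi+\la\mu,\Phi\ra\big)\big(\ox(T)\big).$$
In particular, $\lambda=1$ if $\Omega=\R^l$.\\[1ex]
$\bullet$ {\sc Maximization condition:}
$$\big\la p(t),-g(t,\ox(t),\ou(t))\big\ra=\max_{u\in U}\big\la p(t),-g(t,\ox(t),u)\big\ra\quad\mbox{for a.e. }t.$$
$\bullet$ {\sc Complementarity:} $p(t)\in\spn\cK(t)$ for a.e.\ $t$.\\[1ex]
$\bullet$ {\sc Adjoint equation:} For every test arc $z$ the function $\la\ell,z\ra$ is integrable, and
\begin{equation}\label{weak}
\la p(t),z(t)\ra=\la p_T,z(T)\ra-\int_t^T\big(\la p,\dot z\ra+\la\ell,z\ra\big)d\tau\quad\mbox{for a.e. }t.
\end{equation}
$\bullet$ {\sc Euler--Lagrange inclusion:} For a.e.\ $t$,
\begin{equation}\label{EL}
\big(p(t),\ell(t)\big)\in\co\big\{(q,A^*q+Hq)\ \big|\ q\in Q(t),\ A\in\cA(t),\ H\in\cH(t)\big\},
\end{equation}
where $Q(t):=\{q\in\spn\cK(t)\,|\,q-p(t)\perp Z(t),\ |q|=\rho(t),\ W(t,q)=0\}$.\\[1ex]
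$\bullet$ {\sc Dissipation:} We have $|p|\le\rho$ a.e., $\rho(T)=|p_T|$, and for all $t_1<t_2$,
$$\rho(t_2)^2-\rho(t_1)^2\ge2\int_{t_1}^{t_2}\min\big\{\la(A+H)q,q\ra\ \big|\ q\in Q(t),\ A\in\cA(t),\ H\in\cH(t)\big\}dt.$$
\end{theorem}
{\bf Proof.} Apply Theorems~\ref{amp} and~\ref{sec} with $\theta=\theta_k\downarrow0$. We obtain $\pi_k$, $J_k$, $\alpha_k$, and arcs $p_k$ with
$$\dot p_k=\ell_k+R_kp_k,\qquad\ell_k:=(A_k^*+H_k)p_k.$$
We pass to subsequences without relabeling.\\[1ex]
{\bf Step~1:} {\em Endpoint conditions and energy bounds.} We may assume that $\pi_k\to(\lambda,\mu)$ and that $J_k$ converges. Then $p_T:=\lim p_k(T)$ satisfies the first group of conditions. Consider the identity
\begin{equation}\label{energy}
\tfrac12\tfrac d{dt}|p_k|^2=\la\ell_k,p_k\ra+\la R_kp_k,p_k\ra.
\end{equation}
It shows that $e^{(K+L)t}|p_k(t)|$ is nondecreasing. So the $p_k$ are uniformly bounded, and integrating \eqref{energy} gives
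\begin{equation}\label{bound}
\sup_k\int_0^T\big(\la(H_k+KI)p_k,p_k\ra+\la R_kp_k,p_k\ra\big)dt<\infty.
\end{equation}
By Helly's theorem, $|p_k(t)|\to\rho(t)$ for all $t$, where $e^{(K+L)t}\rho(t)$ is nondecreasing. We may also assume that $p_k\to p$ and $\ell_k/b_0\to\ell/b_0$ weak$^*$ in $L^\infty$, which defines $p$ and $\ell$. Finally, \eqref{bound} gives $\int_0^T\la Pp_k,p_k\ra dt=O(\theta_k)$. Hence we may assume that
\begin{equation}\label{ae}
\la Pp_k,p_k\ra\to0,\qquad W(t,p_k)\to0,\qquad\alpha_k\to0\quad\mbox{a.e.}
\end{equation}
{\bf Step~2:} {\em The adjoint equation.} Let $z$ be a test arc and $Y\subset[0,T]$ a measurable set. Use the Cauchy--Schwarz inequality for the nonnegative forms $R_k$ and $H_k+KI$, together with \eqref{class} and \eqref{bound}. With a constant $K_3$ independent of $k$ and $Y$,
$$\int_0^T|\la R_kp_k,z\ra|dt\le K_3\Big(\int_0^T\alpha_k\omega_t(z)dt\Big)^{1/2},\qquad\int_Y|\la\ell_k,z\ra|dt\le K_3\Big(\int_Y\omega_t(z)dt\Big)^{1/2}.$$
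The first bound tends to zero by dominated convergence. The second shows that the functions $\la\ell_k,z\ra$ are uniformly integrable. They converge weakly to $\la\ell,z\ra$ on every set where $b_0$ is bounded, and therefore weakly in $L^1(0,T)$. Thus the right-hand side of
$$\la p_k(t),z(t)\ra=\la p_k(T),z(T)\ra-\int_t^T\big(\la p_k,\dot z\ra+\la\ell_k+R_kp_k,z\ra\big)d\tau$$
converges for every $t$ to that of \eqref{weak}. The left-hand side converges weak$^*$ to $\la p,z\ra$. This proves \eqref{weak} and shows that $\la p_k-p,z\ra\to0$ a.e.\\[1ex]
{\bf Step~3:} {\em The pointwise conditions.} Choose a countable set of test arcs that is dense among all test arcs in the uniform norm. Their values span $Z(t)$ for every $t$. So Step~2 gives $\Pi_{Z(t)}(p_k(t)-p(t))\to0$ a.e. Together with \eqref{ae}, this shows that for a.e.\ $t$ all cluster points of $p_k(t)$ lie in $Q(t)$, and all those of $H_k(t)$ lie in $\cH(t)$.

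By Mazur's theorem, the weak limit of a uniformly bounded sequence lies a.e.\ in the convex hull of its pointwise cluster points. Applying this to $(p_k,\ell_k/b_0)$ proves \eqref{EL}. In particular $p(t)\in\co Q(t)$. This gives complementarity, the bound $|p|\le\rho$, and the maximization condition, since $W(t,\cdot)$ is convex and nonnegative. The dissipation inequality follows from \eqref{energy} by dropping the last term and applying Fatou's lemma.\h

Inclusion \eqref{EL} reduces to the ordinary form
\begin{equation}\label{ord}
\ell(t)\in\co\partial_x\la p(t),g\ra\big(t,\ox(t),\ou(t)\big)+\cH(t)p(t)
\end{equation}
at times where $\cA(t)$ and $\cH(t)$ are singletons. In particular, \eqref{linear} holds in case (B) whenever $g$ is $C^1$ in $x$. The same reduction occurs for nonsmooth $g$ at times where $\spn\cK(t)\subset Z(t)$, because then $Q(t)=\{p(t)\}$.

We next derive the measure form in case (A). Call $t_0\in[0,T]$ {\em regular} if, for every $J\subset I(t_0)$, the rank of $\{n_j(t)\,|\,j\in J\}$ is constant for $t$ near $t_0$. This concerns only the gradients along $\ox$, and not those at nearby states. The set $\cT$ of regular times is open in $[0,T]$. It is also dense, because a bounded lower semicontinuous integer-valued function is locally constant on an open dense set.

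The proof of the next lemma adapts the construction of Dupuis and Ishii \cite{di} for the Skorokhod problem. For constant vectors, a discrete counterpart of the estimate is due to G\"unt\"urk and Thao \cite{gt}.

\begin{lemma}{\bf(total variation bound).}\label{tv} Let finitely many vectors $n_j(t)$ be Lipschitz on $[t_1,t_2]$, and let every subfamily have constant rank. Then there is $K_4$ such that, for all bounded measurable $\sigma_j\ge0$ and all $f\in L^1$, every solution of $\dot p=f+\sum_j\sigma_j\la n_j,p\ra n_j$ satisfies
$$\sum_j\int_{t_1}^{t_2}\sigma_j|\la n_j,p\ra|dt\le K_4\big(|p(t_2)|+\|f\|_{L^1}\big).$$
\end{lemma}
{\bf Proof.} Put $s_j:=\operatorname{sign}\la n_j,p\ra$, and solve $\dot y=-\sum_j\sigma_j(\la n_j,y\ra-s_j)n_j$ with $y(t_1)=0$. Then
$$\tfrac d{dt}\la p,y\ra=\la f,y\ra+\sum_j\sigma_j|\la n_j,p\ra|.$$
So it suffices to bound $y$ independently of $\sigma_j$ and $s_j$.

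Let $\Pi_J(t)$ be the projection onto $\{n_j(t)\,|\,j\in J\}^\perp$, which is Lipschitz in $t$, and let $k(J)$ be the rank of this subfamily. There are $\kappa_0,\kappa_1>0$ such that $|n_j|\le\kappa_1$ and, for each pair $(J,j)$, either $\Pi_Jn_j\equiv0$ or $|\Pi_Jn_j|\ge\kappa_0$. Define $c_0:=0$ and $c_{k+1}:=c_k+\kappa_0^{-2}(1+\kappa_1\sqrt{c_k})^2$, and put
$$V:=\max_J\big(|\Pi_Jy|^2+c_{k(J)}\big).$$
Let $J$ be a maximizer at some time, and $k=k(J)$. Comparison with the empty set gives $|y-\Pi_Jy|^2\le c_k$. If $\Pi_Jn_j\ne0$, comparison with $J\cup\{j\}$ gives
$$|\la n_j,\Pi_Jy\ra|\ge\kappa_0\sqrt{c_{k+1}-c_k}=1+\kappa_1\sqrt{c_k}\ge|\la n_j,y-\Pi_Jy\ra-s_j|.$$
Hence $\la n_j,\Pi_Jy\ra(\la n_j,y\ra-s_j)\ge0$ for all $j$, and so $\la\Pi_Jy,\dot y\ra\le0$. It follows that $\dot V\le\max_J|\dot\Pi_J|\,|y|^2\le\max_J|\dot\Pi_J|\,V$ a.e. Gronwall's lemma bounds $V$, and hence $y$.\h

\begin{theorem}{\bf(measure multipliers on an open dense set).}\label{measure} In case {\rm(A)}, the multipliers of Theorem~{\rm\ref{main}} can be chosen so that $p$ has locally bounded variation on $\cT$, inclusion \eqref{ord} holds a.e.\ on $\cT$, and
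\begin{equation}\label{dp}
dp=\ell\,dt+\sum_jn_j\,d\gamma_j\quad\mbox{on }\cT,
\end{equation}
with the conventions $p(0-):=p(0)$ and $p(T+):=p_T$. Each $\gamma_j$ is a locally finite signed measure on $\cT$ supported in $\{\bar h_j=0\}$. The nonatomic part of $\la n_j,p\ra d\gamma_j$ is nonnegative, and $|p(t-)|\le|p(t+)|$ for all $t\in\cT$.
\end{theorem}
{\bf Proof.} In the proof of Theorem~\ref{main} put $d\gamma_j^k:=\sigma_j^k\la n_j,p_k\ra dt$, with $\sigma^k_j$ from \eqref{classA}. Since $\int_0^T\sigma_j^k|\bar h_j|dt\to0$, the total variation of $\gamma_j^k$ tends to zero on compact subsets of $\{\bar h_j<0\}$. Near $t_0\in\cT$, apply Lemma~\ref{tv} to the indices in $I(t_0)$, with all other terms included in $f$. This bounds the measures $\gamma^k_j$ and the variations of $p_k$ on compact subsets of $\cT$.

Along a diagonal subsequence, $p_k$ converges at every point of $\cT$ to a representative of $p$. Also $\gamma_j^k\to\gamma_j$ and $\sum_j|\gamma_j^k|\to\hat\gamma$ locally weak$^*$. This gives \eqref{dp} and the support condition. Step~3 of the preceding proof now gives \eqref{ord}, since $p(t)$ is the only cluster point of $p_k(t)$. On $\cT$ we have $|p|=\rho$, so the monotonicity of $e^{(K+L)t}\rho$ gives the inequality for the jumps.

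Finally, suppose that $t$ is not an atom of $\hat\gamma$ and that $\la n_j(t),p(t)\ra\ne0$. On a small neighborhood of $t$, the oscillation of $p_k$ is small for all large $k$. So $\gamma_j^k$, and hence $\gamma_j$, has the sign of $\la n_j(t),p(t)\ra$ there. Since $\hat\gamma$ has only countably many atoms, the sign condition follows.\h

We have $\cT=[0,T]$ for fixed polyhedra, and also under linear independence of the active gradients, in particular under diagonal dominance. If the functions $n_j$ are analytic on each of finitely many closed intervals covering $[0,T]$, then $\cT$ omits only finitely many times.

\medskip\noindent{\bf Example (an adjoint arc without a one-sided limit).} Let $C=\{x\in\R^3\,|\,h(x)\le0\}$ with $h(x)=(x_1^2+x_2^2)^{1/2}-x_3$. On $[0,1]$ put
$$\ox(t):=t(\cos\ln t,\sin\ln t,1),\qquad n(t):=(\cos\ln t,\sin\ln t,-1),\qquad g:=-\dot\ox(t)-t\,n(t)+u,$$
with $|u|\le1$. Take $0\ne q\perp n(1)$ and minimize $-\la q,x(1)\ra+k\int_0^1|u|dt$. An additional state variable puts this problem into the form $(P)$. By \eqref{mono} we have $|x(1)-\ox(1)|=O(\|u\|_{L^1})$, so $u=0$ is the unique minimizer for large $k$.

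For $t>0$ the boundary is smooth, and \eqref{classical} with $\lambda=1$ reads $dp=t\nabla^2h(\ox)p\,dt+n\,d\gamma$, $\la n,p\ra=0$, $p(1+)=q$. Any solution of locally bounded variation on $(0,1]$ is continuous, since its jumps are both parallel and orthogonal to $n$. As $|t\nabla^2h(\ox)|=1$, we get $|p(t)|\ge e^{-1}|q|$. A limit of $p(t)$ as $t\downarrow0$ would be orthogonal to all vectors $(\cos\tau,\sin\tau,-1)$, and hence zero. So there is no such limit, and $p$ has unbounded variation.

\section{Applications to Mobile Robots}\label{applic}

Consider $m$ robots, represented by planar disks of unit diameter with centers $x_1,\ldots,x_m$. In \cite{cmn,mn} the nonoverlapping condition is replaced by a polyhedral one. The exact configuration set is
$$C=\{x\in\R^{2m}\,|\,h_{ij}(x)\le0\mbox{ for }i<j\},\qquad h_{ij}(x):=\tfrac12\big(1-|x_i-x_j|^2\big).$$
It is uniformly prox-regular \cite{mv}. It satisfies PLICQ everywhere, because $\la\nabla h_{ij}(x),x\ra=-1$ at each contact. Thus, under (H1) and (H2), Theorems~\ref{main} and~\ref{measure} apply for every number of robots and every pattern of contacts. On $\cT$ the adjoint equation is
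$$dp_i=\Big((A^*p)_i-\sum_{j\ne i}\eta_{ij}(p_i-p_j)\Big)dt+\sum_{j\ne i}(\ox_j-\ox_i)\,d\gamma_{ij},\qquad A(t)\in\cA(t),\quad\eta(t)\in\Lambda(t),$$
where $\eta_{ij}$ and $\gamma_{ij}$ are symmetric in $i,j$ and $\eta_{ij}\la\ox_i-\ox_j,p_i-p_j\ra=0$ a.e.

Suppose that on an open time interval the robots form groups that move rigidly and do not touch one another. Rigid motions preserve the ranks of the contact gradients, so this interval lies in $\cT$, even if those ranks change at nearby configurations. At a time outside $\cT$, however, the measure form can fail.

\begin{theorem}{\bf(failure of the measure form for mobile robots).}\label{robots} There is a free endpoint problem for $38$ robots, with a perturbation independent of the state, whose unique minimizer admits no adjoint arc of bounded variation satisfying \eqref{classical} and the transversality condition with $\lambda=1$.
\end{theorem}
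{\bf Proof.} {\bf Step~1:} {\em Two rigid clusters.} Write $[i,k]$ for the point $i(1,0)+k(\frac12,\frac{\sqrt3}2)$. The first cluster has the 19 centers
\begin{gather*}
[0,0],\ [-1,0],\ [0,-1],\ [-1,-1],\ [0,-2],\ [1,-2],\ [1,-3],\ [2,-3],\ [2,-2],\ [3,-3],\\
[3,-2],\ [4,-3],\ [4,-2],\ [5,-3],\ [5,-2],\ [4,-1],\ [5,-1],\ [4,0],\ [5,0].
\end{gather*}
The first two disks touch. Each later disk touches exactly two earlier ones and forms an equilateral triangle with them. By induction, the 35 contact gradients are independent, and their common kernel consists of the infinitesimal rigid motions of the cluster.

The second cluster is the image of the first under $y\mapsto[6,0]-y$. Two lattice disks touch exactly when their centers differ by $\pm[1,0]$, $\pm[0,1]$, or $\pm[1,-1]$. Hence the only contacts between the clusters join $[0,0]$ to $[1,0]$ and $[5,0]$ to $[6,0]$. There are 72 contacts in all.\\[1ex]
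{\bf Step~2:} {\em The control problem.} For $t\in[0,1]$ keep the first cluster at rest and translate the second by $(\cos\tau-1,\sin\tau)$, where $\tau=\tau_0(1-t)$. For small $\tau_0>0$ this motion $\ox(t)$ keeps exactly these 72 contacts. For $t\in(1,2]$ put $\ox(t):=t\,\ox(1)$, so that all disks separate.

Let $\oxi(t)$ be the sum of the 72 contact gradients for $t<1$, and zero afterwards. Put $g:=-\dot\ox(t)-\oxi(t)+u$ with $|u|\le1$. Define $q\in\R^{76}$ by $q_i:=0$ on the first cluster and $q_i:=\ox_i(1)^\perp$ on the second, where $\perp$ denotes rotation by a right angle. Minimize $-\la q,x(2)\ra+k\int_0^2|u|dt$. As in the example above, $u=0$ with trajectory $\ox$ is the unique minimizer for large $k$.\\[1ex]
{\bf Step~3:} {\em The contradiction.} For $t\le1$ let $Y(t)$ be the common kernel of the 72 gradients. Its elements are infinitesimal rigid motions of each cluster. The two contacts between the clusters require the relative velocity field to be orthogonal to $(\cos\tau,\sin\tau)$ at two points that differ by $(5,0)$. Subtracting these two conditions shows that the relative angular velocity times $\sin\tau$ is zero.

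For $t<1$ the two angular velocities therefore agree, and $\dim Y(t)=4=76-72$. So the gradients are independent, and all 72 multipliers equal one. As $t\uparrow1$, the spaces $Y(t)$ converge to a subspace $Y_0\subset Y(1)$ on which the angular velocities still agree. On the other hand $q\in Y(1)$, since it moves $[1,0]$ and $[6,0]$ vertically. Thus $q\in Y(1)\setminus Y_0$.

Suppose that $p$ has bounded variation, satisfies \eqref{classical}, and has $p(2)=q$. Then $p=q$ on $(1,2]$. Complementarity gives $p(t)\in Y(t)$ for a.e.\ $t<1$, so $p(1-)\in Y_0$. The jump $q-p(1-)$ lies in $Y(1)$. By \eqref{classical} it also lies in the span of the contact gradients, which is $Y(1)^\perp$. Hence $q=p(1-)\in Y_0$, a contradiction.\h

Theorem~\ref{main} supplies the correct jump in this example. Every $z_0\in Y_0$ is the limit at $t=1$ of a Lipschitz selection of $Y(t)$, and this selection, extended by the constant $z_0$, is a test arc. Equation \eqref{weak} and complementarity then show that $p(1-)=\Pi_{Y_0}q$. The adjoint arc therefore jumps in a direction that is not a combination of the contact normals at that time.

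\end{document}
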